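# THE EXACT MINIMAX RATE OF SCALAR SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning the learning rate and baseline of a softmax gradient bandit cannot deliver square-root regret from a biased start, but the exact price has been unknown. For $K\ge3$ arms, the best available bounds place the minimax regret between $T^{1-1/K}/(\log T)^{3-2/K}$ and $T^{1-1/K}$, on one small neighborhood of initial logits. This paper shows that neither bound is tight. The minimax regret is

$$\Theta\big((T/\log T)^{1-1/K}\big)$$

from every non-uniform initialization. The lower bound follows from a single convex potential and holds even for a controller that is told the reward laws. The matching rule uses the noise of the update on purpose: a short burst of large steps raises the best arm's logit, at a risk that is affordable before the horizon. No anytime rule attains this rate. Uniform logits admit polynomially smaller regret, so the set of initializations cannot be enlarged.

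## 1 INTRODUCTION

A regret exponent does not reveal what adaptive tuning is worth. A scalar gradient bandit multiplies the softmax score by one learning rate and one centered reward, and a controller may choose the rate and the baseline from the whole past. Anonymous (2026) proved that this class has minimax exponent $1-1/K$ near the initial logits $(0,1,0,\dots,0)$. A constant step attains that exponent, and the optimal logarithmic factor was left open. Is that constant step optimal, or can a controller do better?

The difficulty comes from inferior arms. While they are being eliminated, an initially favored rival pulls away from the best arm. Small steps follow this mean flow faithfully. Large steps add noise, and a controller that knows when to stop can turn that noise into a bet on the best arm's logit. The value of this bet determines the minimax rate.

**Exact rate.** For fixed $K\ge3$ and every non-uniform start, the minimax regret has order $(T/\log T)^{1-1/K}$ (Theorem 1). This raises the previous lower bound by a factor $(\log T)^{2-1/K}$ and reduces the previous upper bound by a factor $(\log T)^{1-1/K}$.

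**An optimal rule.** Algorithm 1 attains the rate without knowing the gaps or the best arm. It estimates, places one bet, and then keeps a constant step.

Two supporting results show that the hypotheses are needed. Anytime rules lose the logarithmic gain (Theorem 2), and uniform logits obey a smaller rate (Proposition 3).

### Related work and the missing logarithm

**From an exponent to a rate.** The closest result is Theorem 1 of Anonymous (2026), whose model and controller class are used unchanged. The shape of the hard instance, and the division of its analysis into a warm and a cold phase, are taken from that paper. Its phase products and change of measure are replaced here by a smooth barrier and a direct drift inequality. Lattimore (2026a) identified the wrong-rival mechanism in a diffusion model with many arms. Baudry et al. (2025) proved polynomial lower bounds for certain constant steps.

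**From suppressing noise to using it.** The finite-time upper bounds of Baudry et al. (2025), Lattimore (2026b) and Jia & Ouyang (2026) keep the step small relative to the gap. The last stage of Algorithm 1 does so too. Its analysis uses the subset potential of Jia & Ouyang, in the grouped form of Anonymous (2026). Testing with a zero step also appears in the latter's two-arm rule. Chung et al. (2021) showed that baselines change the stochastic dynamics in ways that variance does not explain, and Garg et al. (2022) exploited noise to leave saturated policies with a different estimator. The new ingredient here is a stopped bet made with the original score. Its analysis is the classical gambler's-ruin argument.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

**Bandit model.** Each of $K\ge3$ arms has an independent IID reward stream in $[0,1]$, with mean $\mu_i$. There is a unique best arm $j$. Put $\Delta_i=\mu_j-\mu_i$ and $\delta=\min_{i\ne j}\Delta_i$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

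**Scalar rules.** Fix $u>0$ and $B_{\max}\ge1$. Starting from $\theta_1=\vartheta$, a rule draws $I_t\sim p_t=\mathrm{softmax}(\theta_t)$, observes the reward $Y_t$, and sets

$$\theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t),\qquad 0\le\eta_t\le u,\quad |b_t|\le B_{\max}.\tag{1}$$

The controls $\eta_t,b_t$ are chosen before the action. They may depend on the history, on internal randomization and on $T$. A rule is *anytime* if it does not use $T$. The minimax regret over rules $\mathcal A$ and instances $\mathcal E$ is

$$\mathcal M_0(T;\vartheta)=\inf_{\mathcal A}\sup_{\mathcal E}R_T^{\mathcal A}(\mathcal E).$$

Write $L_t=1+\log t$ and $\operatorname{osc}\vartheta=\max_i\vartheta_i-\min_i\vartheta_i$.

**Inverse weights.** Update (1) conserves the sum of the logits. We therefore subtract their mean once and assume $\sum_i\theta_i=0$. In one-step calculations the time index is omitted, $\mathrm d$ denotes the next increment, and $\mathbb E_t$ conditions on the pre-action history. Put

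$$x_i=e^{-\theta_i},\qquad M=\max_ix_i,\qquad Z=\sum_ie^{\theta_i},\qquad \bar\mu=p^\top\mu,\qquad a=\max\{1,u(1+B_{\max})^2\}.$$

Then

$$\prod_ix_i=1,\qquad p_ix_i=\frac1Z,\qquad 1\le Z\le KM^{K-1},\qquad \mathbb E_t\,\mathrm d\theta_i=\eta p_i(\mu_i-\bar\mu).\tag{2}$$

Also $|\mathrm d\theta_i|\le a$ and $\mathbb E_t|\mathrm d\theta_i|\le2ap_i$. Since $|e^v-1|\le e^a|v|$ for $|v|\le a$,

$$\mathbb E_t\,\mathrm dx_i\le 2ae^a/Z.\tag{3}$$

Estimates of this form are standard (Lattimore, 2026b; Jia & Ouyang, 2026; Anonymous, 2026).

*Table 1: Worst-case regret up to constants. The earlier horizon-aware bounds hold on $\mathcal N=\{\vartheta:\|\vartheta-(0,1,0,\dots,0)\|_\infty\le1/8\}$.*

| Quantity | Anonymous (2026) | This paper |
|---|---|---|
| Horizon-aware lower bound | $T^{1-1/K}/L_T^{3-2/K}$ | $(T/L_T)^{1-1/K}$ |
| Horizon-aware upper bound | $T^{1-1/K}$ | $(T/L_T)^{1-1/K}$ |
| Starts covered by these bounds | $\mathcal N$ | All non-uniform logits |
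| Anytime lower bound, any start | Rule-dependent exponent above $1/2$ | $T^{1-1/K}$ infinitely often |

## 3 WHY SCALAR CONTROL STOPS AT $(T/\log T)^{1-1/K}$

**The rival's lead grows with the top pair.** For $0<\delta\le1/4$, let $\mathcal E_\delta$ be the Bernoulli instance with means $(\frac12+\delta,\frac12,\frac14,\dots,\frac14)$. Put $X=\theta_2-\theta_1$ and $S=\theta_1+\theta_2$. Every scalar rule satisfies

$$\mathbb E_t\,\mathrm dX=\tanh(X/2)\,\mathbb E_t\,\mathrm dS-\eta\delta p_1\big(1+\tanh(X/2)\big).\tag{4}$$

Eliminating the outside arms increases $S$, which amplifies a positive lead $X$. The opposing term is proportional to the small gap $\delta$.

**Theorem 1 (Exact minimax rate).** *Fix $K\ge3$, $u>0$, $B_{\max}\ge1$ and $0<s_0\le s_1<\infty$. There are $c,C>0$, depending only on these parameters, such that*

$$c\,(T/L_T)^{1-1/K}\le\mathcal M_0(T;\vartheta)\le C\,(T/L_T)^{1-1/K}$$

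*for every $T\ge1$ and every $\vartheta$ with $s_0\le\operatorname{osc}\vartheta\le s_1$.*

The choice $s_0=3/4$, $s_1=5/4$ covers $\mathcal N$. For each $T$ and $\vartheta$ the lower bound uses a single instance, so it applies even when the controller knows the reward laws.

**Proof idea: a potential that decays slowly.** *Step 1. Protect the lead by a barrier.* A softplus function of $S$ grows slowly enough that, by (4), the margin $G$ of $X$ above it has nonnegative drift while positive. A small correction absorbs the gap term until $S$ reaches about $(K-2)\log(1/\delta)$. The barrier is then frozen, and from that time $p_1\lesssim\delta^{K-2}e^{-G}$.

*Step 2. Charge drift to variance.* Afterwards the margin loses at most $2\eta\delta p_1$ in mean, while its increment has second moment of order at least $\eta^2p_1$. For a suitable convex $\phi$ of linear growth, optimizing over $\eta$ shows that $\mathbb E\phi(G)$ falls by $O(\delta^K)$ per round in which the rival leads.

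*Step 3. Convert potential into probability.* Either the rival leads for order $\delta^{-K}$ rounds in expectation, or $\mathbb E\phi(G_t)$ stays bounded below. By (3), the margin is $O(L_t)$ up to an exponential tail. In the second case the rival therefore leads with probability of order at least $1/L_t$. Hence

$$R_T(\mathcal E_\delta)\gtrsim\min\{\delta^{1-K},\ \delta T/L_T\},$$

and $\delta\asymp(L_T/T)^{1/K}$ balances the two terms. Appendix A gives the proof.

**Scope: horizon knowledge and uniform logits.** The same potential, compared with a slowly rising level, shows that the logarithmic gain cannot hold at all horizons at once.

**Theorem 2 (Anytime rules lose the logarithm).** *For $K\ge3$, every finite $\vartheta$ and every anytime scalar rule,*

$$\limsup_{T\to\infty}\ T^{-(1-1/K)}\sup_{\mathcal E}R_T(\mathcal E)>0.$$

*For non-uniform $\vartheta$, the limit superior is at least a positive constant that does not depend on the rule.*

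The only starts excluded from Theorem 1 do behave differently.

**Proposition 3 (Uniform logits are exceptional).** *For each $K\ge3$ there is $\beta<1-1/K$ such that $\mathcal M_0(T;0)=O(T^\beta)$.*

## 4 ATTAINING THE RATE BY A BET ON THE BEST LOGIT

Fix $T$ and put

$$L=L_T,\qquad\varepsilon=(L/T)^{1/K},\qquad\xi=\varepsilon/L,\qquad w=\varepsilon^{-1/(4K)},\qquad\upsilon=\min\{u,1/(2K)\}.$$

The target regret is $\varepsilon^{1-K}=\varepsilon T/L=(T/L)^{1-1/K}$.

For a set $\mathcal S$ of arms, the routine $\mathrm{Test}(\mathcal S,\alpha)$ uses $\eta=0$ until each arm of $\mathcal S$ has supplied $\lceil L/\alpha^2\rceil$ new rewards. For each arm it returns the mean of the first $\lceil L/\alpha^2\rceil$ of these. Sampling always follows the softmax policy.

> **Algorithm 1: Test, bet, settle.**
>
> 0. If $K\ge4$, put $\mathcal S=[K]$. If $K=3$, run $\mathrm{Prep}(\sqrt\varepsilon,L^3)$ from Appendix B.3. If it reports *separated*, put $\gamma=\varepsilon$ and go to step 3. Otherwise it supplies $\mathcal S$.
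> 1. Run $\mathrm{Test}(\mathcal S,\xi)$. Let $\hat\jmath$ be the empirical best arm and $\hat\delta$ its lead over the runner-up. Put $\gamma=\min\{\varepsilon,\max\{\xi,\hat\delta-2\xi\}\}$.
> 2. If $\xi<\gamma<\varepsilon$, use $\eta=\upsilon$ and $b=-1$ until $x_{\hat\jmath}\le\gamma/\varepsilon$, or $x_{\hat\jmath}\ge w$, or $M\ge w^2$.
> 3. Use $\eta=\upsilon\gamma$ and $b=0$ in all remaining rounds.

**Proof idea: exchange a certain cost for a rare one.** *Step 1. Identify what the last stage pays for.* When $\gamma\asymp\delta$ and $M$ is moderate, step 3 costs about $x_j^K\delta^{1-K}$. For $\delta<\varepsilon$, it therefore suffices to reduce $x_j$ to order $\delta/\varepsilon$. Gaps below $\xi$ need no correction.

*Step 2. Raise the best logit by noise.* By (2), $\theta_j$ is a submartingale under every rule. Step 2 stops it after a gain of about $\log(\varepsilon/\delta)$ or a loss of order $L$. The bet fails with probability $O\big((1+\log(\varepsilon/\delta))/L\big)$. The baseline $-1$ keeps the logit moving even when rewards are deterministic, so the bet ends quickly.

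*Step 3. Pay for failure.* A lost bet costs $O(\delta T)$, apart from terms within the target. Its expected cost is of order

$$\frac{\delta T}{L}\Big(1+\log\frac\varepsilon\delta\Big)\le\frac{\varepsilon T}{L}.$$

The test costs $O(L^3\varepsilon^{-2})$, which is affordable for $K\ge4$. For $K=3$, step 0 first makes the worst arm rare. Appendix B gives the proof.

## 5 DISCUSSION AND CONCLUSION

For $K\ge3$, the scalar minimax regret has order $(T/\log T)^{1-1/K}$ if and only if the initial policy is non-uniform. The logarithm has the same origin in both bounds. A logit can fall by order $\log T$ within the horizon, and this distance sets the odds of the best available bet.

**Scope and next questions.** The constants are not optimized, and their dependence on $K$ is not determined. The gain of Algorithm 1 is asymptotic and concerns expected regret; the rule accepts a small probability of a large loss. Proposition 3 does not identify the horizon-aware exponent at uniform logits.

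## AI USE STATEMENT

This paper and its proofs were written by an AI system and have not had human review. No result relies on numerical experiments.

## SUPPLEMENTARY MATERIAL: READING GUIDE

Appendix A proves the lower bound of Theorem 1 and then Theorem 2. Appendix B proves the upper bound. Both are self-contained. Appendix C proves Proposition 3 using one quoted theorem. Constants $c,C>0$ may change between lines and depend only on $K,u,B_{\max},s_0,s_1$. Auxiliary notation is local to each appendix.

## A THE LOWER BOUND

A horizon-aware rule is continued with zero steps after its horizon, so every rule runs indefinitely.

**Proposition A.1.** *Suppose that the centered initial logits satisfy $\vartheta_2-\vartheta_1\ge s_0$ and $\|\vartheta\|_\infty\le s_1$. There are constants $c>0$ and $\delta_0\in(0,1/4]$ such that, for every $0<\delta\le\delta_0$ and every scalar rule,*

$$R_T(\mathcal E_\delta)\ge c\min\{\delta^{1-K},\delta T/L_T\}\quad(T\ge1),\tag{5}$$

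$$\sum_{T\ge1}\frac{R_T(\mathcal E_\delta)}{(\delta^{-K}+T)^2}\ge c\,\delta.\tag{6}$$

### A.1 One-step estimates

Put $m=K-2$ and $z=1-p_1-p_2$. On $\mathcal E_\delta$ we have $\bar\mu=\frac12+\delta p_1-z/4$. Equation (2) gives

$$\rho:=\mathbb E_t\,\mathrm dS=\eta z\Big(\frac{1-z}4+\delta p_1\Big)\ge\frac{\eta z(1-z)}4,\tag{7}$$

$$\mathbb E_t\,\mathrm dX=\eta\Big(\frac{(p_2-p_1)z}4-\delta p_1(1+p_2-p_1)\Big).$$

Substituting $p_2-p_1=(1-z)\tanh(X/2)$ proves (4). Since $\mathrm dS=\eta(Y-b)(z-\mathbf 1\{I\ge3\})$,

$$|\mathrm dS|\le a,\qquad\mathbb E_t(\mathrm dS)^2\le a\eta z(1-z)\le4a\rho.\tag{8}$$

When arm 1 is drawn, $\mathrm dX=-\eta(Y-b)(1+p_2-p_1)$. That arm has reward variance at least $3/16$. Thus, whenever $X\ge0$,

$$|\mathrm dX|\le2a,\qquad\mathbb E_t\,\mathrm dX\ge-2\eta\delta p_1,\qquad\mathbb E_t(\mathrm dX)^2\ge\tfrac3{16}\eta^2p_1.\tag{9}$$

### A.2 A smooth barrier

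Let $\lambda=1/(4a)$ and define

$$h(y)=\lambda^{-1}\log\big(1+e^{\lambda(y-y_0)}\big),\qquad f(y)=y+e^{y_0/2}e^{y/m},\qquad g(y)=h(y)+\frac{s_0}4-8\delta f(y).$$

Choose $y_0$ so large that $h(2s_1)\le s_0/4$. Then choose $\delta_0\le1/4$ so small that $8\delta_0|f|\le s_0/4$ on $[-2s_1,2s_1]$.

The function $f$ is a convex increasing bijection of $\mathbb R$. Define $y_*$ by $8\delta f(y_*)=s_0/4$, and put

$$\sigma=\inf\{t\ge1:S_t\ge y_*-a\},\qquad G_t=X_t-g(S_{t\wedge\sigma}).$$

**Lemma A.2 (The margin).** *For $\delta\le\delta_0$:*

1. *$G_1\ge s_0/4$, and $G_t<X_t$ for all $t$.*
2. *If $t<\sigma$ and $G_t>0$, then $\mathbb E_tG_{t+1}\ge G_t$.*
3. *If $t\ge\sigma$, then $p_{1,t}e^{G_t}\le C\delta^{K-2}$.*

*Proof.* Since $|S_1|\le2s_1$, we have $g(S_1)\le3s_0/4$ and $S_1\le y_*$. By (8), $S_{t\wedge\sigma}\le y_*$ for all $t$. As $g\ge h$ on $(-\infty,y_*]$,

$$G_t\le X_t-h(S_{t\wedge\sigma}),\qquad\text{where }h(y)>\max\{0,y-y_0\}.\tag{10}$$

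This proves part 1.

For part 2, (10) gives $X>h(S)$. We bound the drifts of $h(S)$ and $f(S)$ in turn.

Differentiation gives $h'=1-e^{-\lambda h}$, $h''=\lambda h'(1-h')$ and $|(\log h'')'|\le\lambda$. So $h''$ changes by a factor of at most $e^{1/4}<2$ along one step. Taylor's formula and (8) yield

$$\mathbb E_t\,\mathrm dh(S)\le\rho\,(h'+4ah'')=\rho\big(1-(1-h')^2\big)=\rho\big(1-e^{-2\lambda h}\big).$$

Now $2\lambda\le1/2$. Also $1-e^{-v/2}\le\tanh(v/2)$, because $2/(e^v+1)\le e^{-v/2}$. Therefore

$$\mathbb E_t\,\mathrm dh(S)\le\rho\tanh(h(S)/2)\le\rho\tanh(X/2).\tag{11}$$

Next, $X>S-y_0$ gives $\theta_1=(S-X)/2<y_0/2$. The outside logits sum to $-S$, so AM–GM gives $z\ge me^{-S/m}/Z$. Hence $p_1\le z\,e^{y_0/2}e^{S/m}/m$. Using also $p_1\le1-z$,

$$p_1=zp_1+(1-z)p_1\le z(1-z)f'(S).$$

By (7) and convexity of $f$,

$$2\eta\delta p_1\le8\delta f'(S)\rho\le8\delta\,\mathbb E_t\,\mathrm df(S).\tag{12}$$

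Equations (4), (11) and (12) give $\mathbb E_t\,\mathrm dX\ge\mathbb E_t\,\mathrm dg(S)$, which is part 2.

For part 3, the bound $f(y)\le(m+e^{y_0/2})e^{y/m}$ implies $e^{-y_*}\le C\delta^m$. Since $p_1\le e^{-X}$, (10) gives

$$p_{1,t}e^{G_t}\le e^{-h(S_\sigma)}\le e^{y_0+a-y_*}\le C\delta^m.\qquad\square$$

### A.3 A convex potential

Let $\phi(y)=y-1+e^{-y}$ for $y\ge0$, and $\phi(y)=0$ for $y<0$. This function is convex, nondecreasing, continuously differentiable and $1$-Lipschitz. Put $\phi_0=\phi(s_0/4)>0$ and $q_t=\mathbb P(X_t>0)$.

**Lemma A.3 (Slow decay).** *There is a constant $C_1$ such that, for all $\ell\ge0$ and $t\ge1$,*

$$\mathbb E\phi(G_{t+1}-\ell)\ge\mathbb E\phi(G_t-\ell)-C_1\delta^Ke^{-\ell}q_t.$$

*Proof.* Put $c_a=\min\{e^{-2a}/2,\,1/(8a^2)\}$. We first show that, for $y>0$ and $|v|\le2a$,

$$\phi(y+v)-\phi(y)-\phi'(y)v\ge c_ae^{-y}\phi'(y)^2v^2.\tag{13}$$

If $v\ge-y$, this follows from $\phi'\le1$ and from $\phi''\ge e^{-y-2a}$ on the segment. If $v<-y$, convexity shows that the left side is at least its value at $v=-y$. That value is at least $e^{-y}y^2/2$, and (13) follows from $\phi'(y)\le y$ and $v^2\le4a^2$.

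Now condition on the past and put $y=G_t-\ell$. If $y\le0$, the potential is zero and cannot decrease. If $y>0$ and $t<\sigma$, it does not decrease in mean, by Jensen's inequality and Lemma A.2(2).

In the remaining case, $X_t>0$ and $\mathrm dG=\mathrm dX$. Put $r=\eta\phi'(y)$. Equations (9) and (13) give

$$\mathbb E_t\phi(y+\mathrm dX)-\phi(y)\ge p_1\Big(-2\delta r+\frac{3c_a}{16}e^{-y}r^2\Big)\ge-\frac{16}{3c_a}\delta^2p_1e^y.$$

By Lemma A.2(3), this is at least $-C_1\delta^Ke^{-\ell}$. The case has probability at most $q_t$. $\square$

**Lemma A.4 (From potential to probability).** *If $\mathbb E\phi(G_t)\ge\phi_0/2$, then $q_t\ge c/L_t$.*

*Proof.* Summing (3) over arms and rounds gives $\mathbb EM_t\le C_2t$. Centering gives $X_t\le K\log M_t$. Hence

$$\phi(G_t)\le(X_t)_+\le K\,\mathbf 1\{X_t>0\}\log M_t.$$

Apply $\log M_t\le\log N+M_t/N$ with $N=(1+4KC_2/\phi_0)t$. This yields $\phi_0/2\le Kq_t\log N+\phi_0/4$, and $\log N\le CL_t$. $\square$

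### A.4 Conclusions

*Proof of Proposition A.1.* When $X_t>0$, the best arm has probability below $1/2$. Thus

$$R_T\ge\frac\delta2\sum_{t\le T}q_t.\tag{14}$$

If $C_1\delta^K\sum_{t\le T}q_t>\phi_0/2$, then $R_T\ge c\delta^{1-K}$. Otherwise Lemma A.3 with $\ell=0$ gives $\mathbb E\phi(G_t)\ge\phi_0/2$ for all $t\le T$. Lemma A.4 then gives $R_T\ge c\delta T/L_T$. This proves (5).

For (6), put $n=\delta^{-K}$ and $\ell_t=\log(1+(t-1)/n)$. Raising the level from $\ell_t$ to $\ell_{t+1}$ lowers $\phi(G_t-\ell)$ by at most $2\cdot\mathbf 1\{X_t>0\}/(n+t)$. Lemma A.3 at level $\ell_{t+1}$ therefore gives

$$\mathbb E\phi(G_{t+1}-\ell_{t+1})\ge\mathbb E\phi(G_t-\ell_t)-(C_1+2)\frac{q_t}{n+t}.$$

Suppose that $(C_1+2)\sum_{t\ge1}q_t/(n+t)\le\phi_0/2$. Then $\mathbb E\phi(G_t)\ge\phi_0/2$ for every $t$, so $q_t\ge c/L_t$ for every $t$. The series would then diverge, a contradiction. Hence $\sum_tq_t/(n+t)\ge c$. Combining this with (14) and $\sum_{T\ge t}(n+T)^{-2}\ge1/(n+t)$ proves (6). $\square$

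*Proof of the lower bound in Theorem 1.* Give label 1 to an arm with the smallest initial logit, and label 2 to an arm with the largest. Proposition A.1 applies. In (5), take $\delta=\delta_0(L_T/T)^{1/K}\le\delta_0$. $\square$

*Proof of Theorem 2.* First let $\vartheta$ be non-uniform, with the same labels. Suppose that $\sup_{\mathcal E}R_T\le\kappa T^{1-1/K}$ for all $T>T_1$. By (6),

$$c\delta\le T_1^2\delta^{2K}+\kappa\sum_{T\ge1}(\delta^{-K}+T)^{-1-1/K}\le T_1^2\delta^{2K}+K\kappa\delta.$$

Dividing by $\delta$ and letting $\delta\downarrow0$ gives $\kappa\ge c/K$.

For uniform $\vartheta$ we use the prefix device of Anonymous (2026, Appendix D). Let $\mathbb P_\delta$ be the history law on $\mathcal E_\delta$, now allowing $\delta=0$. On the first $t$ rounds these laws are equivalent, and $d\mathbb P_\delta/d\mathbb P_0\ge2^{-t}$. If the rule almost surely never takes a positive step under $\mathbb P_0$, its regret on $\mathcal E_{1/4}$ is linear.

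Otherwise, for some $t_0$, the event $\{\theta_{t_0}=0,\ \eta_{t_0}>0\}$ has positive $\mathbb P_0$-probability. On this event, the outcome $(I,Y)=(2,1)$ makes $X$ positive if $b\le1/2$, and the outcome $(1,0)$ does so if $b>1/2$. Hence, for some $s_0>0$, the event

$$\{X_{t_0+1}\ge s_0,\ \|\theta_{t_0+1}\|_\infty\le a\}$$

has $\mathbb P_\delta$-probability bounded below uniformly in $\delta\le1/4$. Apply (6) to the continuation from each history in this event. Shifting time by $t_0$ changes the denominators by a factor of at most $(1+t_0)^2$. So (6) holds with a rule-dependent constant, and the first paragraph applies. $\square$

## B THE UPPER BOUND

Use the parameters of Section 4. We may assume that $T$ exceeds a constant, since $R_T\le T$ covers the other horizons. Any fixed power of $L$ that appears below is then smaller than any fixed positive power of $1/\varepsilon$.

Each stage is analyzed conditionally on the history at its start and is allowed to finish, even past round $T$. The last stage is charged for $T$ rounds. Both conventions only increase regret. Optional stopping is applied at bounded times first; the stopped processes are bounded, so the limit can be taken.

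### B.1 A constant step from an arbitrary state

The potential in the next proof is that of Jia & Ouyang (2026), grouped as in Anonymous (2026). We need its dependence on the starting state, so the calculation is given in full.

**Lemma B.1 (Settling).** *Let $0<\gamma\le1$. Use $\eta=\upsilon\gamma$ and $b=0$ for $T$ rounds, from a state with $M\le T$. The expected regret is at most*

$$C\big[L/\gamma+x_j(M+x_j/\gamma)^{K-1}\big]\qquad\text{if }\delta\ge\gamma,\tag{15}$$

$$C\big[L/\gamma+\gamma T+M^K\gamma^{2-K}\big]\qquad\text{if }\delta\le5\gamma.\tag{16}$$

*Proof.* Split the arms into nonempty sets $\mathcal G$ and $\mathcal O$ such that $\delta_k:=\min_{i\in\mathcal G}\mu_i-\mu_k\ge\gamma$ for all $k\in\mathcal O$. Let $\nu=|\mathcal G|$, let $\bar\theta$ be the mean logit on $\mathcal G$, and put

$$\bar x=e^{-\bar\theta},\qquad P=\sum_{i\in\mathcal G}p_i,\qquad r=\sum_{k\in\mathcal O}\delta_kp_k.$$

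The conditional regret of a round is at most $\max_{i\in\mathcal G}\Delta_i+r$. We bound the sums of $(1-P)r$ and $Pr$ separately.

For $A\subseteq\mathcal O$, let $V_A=\exp\sum_{k\in A}(\theta_k-\bar\theta)=e^{v^\top\theta}$. Here $v$ equals $1$ on $A$, $0$ on $\mathcal O\setminus A$, and $-|A|/\nu$ on $\mathcal G$. Its oscillation is at most $K$, so $|v^\top\mathrm d\theta|\le\eta K\le\gamma/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and the pairwise formula for a covariance,

$$\frac{\mathbb E_t\,\mathrm dV_A}{V_A}\le\eta\sum_{i<k}p_ip_k\big[(v_i-v_k)(\mu_i-\mu_k)+\eta(v_i-v_k)^2\big].$$

Let $A$ be nonempty. For $i\in\mathcal G$ and $k\in\mathcal O$, we have $v_k-v_i\in[1/\nu,K]$, so the bracket is at most $-\delta_k/(2\nu)$. For $i\in A$ and $k\in\mathcal O\setminus A$, it is at most $2$. All other brackets vanish.

Moreover $\sum_{i\in A}p_i\le r/\gamma$. For $k\in\mathcal O\setminus A$, AM–GM gives

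$$V_Ap_k=V_{A\cup\{k\}}e^{\bar\theta}/Z\le V_{A\cup\{k\}}P/\nu,\tag{17}$$

and this also holds for $A=\varnothing$. Consequently, for nonempty $A$,

$$\mathbb E_t\,\mathrm dV_A\le\frac{\eta Pr}\nu\Big[-\frac{V_A}2+\frac2\gamma\sum_{k\in\mathcal O\setminus A}V_{A\cup\{k\}}\Big].$$

Put $\Gamma=4K/\gamma$ and $V=\sum_{A\ne\varnothing}\Gamma^{|A|-1}V_A$. In the weighted sum of the last brackets, a set with $|A|\ge2$ has coefficient $\Gamma^{|A|-2}(-\Gamma/2+2|A|/\gamma)\le0$. Keeping the singletons and using (17) with $A=\varnothing$ gives

$$\mathbb E_t\,\mathrm dV\le-\eta(1-P)r/2.$$

Since $\prod_{k\in\mathcal O}x_k^{-1}=\bar x^\nu$, we have $V\le\Gamma^{-1}\bar x^\nu\prod_{k\in\mathcal O}(x_k+\Gamma\bar x)$. Thus, in terms of the starting state,

$$\mathbb E\sum_t(1-P_t)r_t\le 2V/\eta\le C\bar x^\nu(M+\bar x/\gamma)^{K-\nu}.\tag{18}$$

By (2), $\sum_{k\in\mathcal O}\log x_k$ has drift at least $\eta Pr$. Jensen's inequality, (3) and $1/x_k\le T^{K-1}$ give

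$$\mathbb E\sum_tP_tr_t\le\frac1\eta\sum_{k\in\mathcal O}\log\Big(1+\frac{2ae^aT}{x_k}\Big)\le\frac{CL}\gamma.\tag{19}$$

For (15), take $\mathcal G=\{j\}$ in (18) and (19).

For (16), sort the means. If no adjacent difference exceeds $5\gamma$, the regret is at most $5K\gamma T$. Otherwise let $\mathcal G$ consist of the arms above the highest such difference. Then $\max_{i\in\mathcal G}\Delta_i\le5K\gamma$, and $\nu\ge2$ because $\delta\le5\gamma$. Since $\bar x\le M$, the right side of (18) is at most $CM^K\gamma^{2-K}$. $\square$

### B.2 The bet

**Lemma B.2 (Raising the best logit).** *Let $1/L\le\alpha\le1$. Start from a state with $M\le w$ and $x_j\le C_0$, where $C_0$ is a constant. Use $\eta=\upsilon$ and $b=-1$ until $x_j\le\alpha$, or $x_j\ge w$, or $M\ge w^2$. The expected duration is at most $CL^2\varepsilon^{-1/2}$. At the end, $M\le ew^2$ and*

$$\mathbb P(x_j>\alpha)\le C\big(1+\log(1/\alpha)\big)/L.$$

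*Proof.* Assume that $x_j>\alpha$ initially, since otherwise the stage is empty. Let $\tau$ be its stopping time. Logit increments are at most $2\upsilon\le1$ in absolute value, so $M_\tau\le ew^2$.

Before $\tau$ we have $p_j\ge1/(wZ)$. Also $\prod_{i\ne j}x_i=1/x_j\le L\le w$, so some other arm has $x_i\le w$, and $1-p_j\ge1/(wZ)$. Since $Y-b\ge1$,

$$\mathbb E_t(\mathrm d\theta_j)^2\ge\upsilon^2p_j(1-p_j)\ge\frac{\upsilon^2}{2wZ}.$$

The process $U=\theta_j+\log w$ has nonnegative drift and is positive before $\tau$. Hence $\mathbb E_t\,\mathrm d(U^2)\ge\upsilon^2/(2wZ)$ there. Through time $\tau$ we have $|U|\le\log(w/\alpha)+1\le CL$. It follows that

$$\mathbb E\sum_{t<\tau}\frac1{Z_t}\le CwL^2,\tag{20}$$

where the sum runs over this stage.

Before $\tau$, (2) gives $Z\le Kw^{2(K-1)}$. The expected duration is therefore at most $CL^2w^{2K-1}\le CL^2\varepsilon^{-1/2}$. Equations (3) and (20) also give $\mathbb EM_\tau\le CwL^2$, so

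$$\mathbb P(M_\tau\ge w^2)\le CL^2/w\le C/L.$$

Finally, $\log(ex_j/\alpha)$ stopped at $\tau$ is a nonnegative supermartingale. Thus

$$\mathbb P(x_{j,\tau}\ge w)\le\frac{\log(eC_0/\alpha)}{\log w}.$$

Since $\log w\ge cL$, adding the last two probabilities completes the proof. $\square$

### B.3 Affordable testing

Call $\mathrm{Test}(\mathcal S,\alpha)$ *accurate* if all its estimates are within $\alpha$ of the true means. By Hoeffding's inequality, it is inaccurate with probability at most $K/T^2$. Its expected duration is at most $\lceil L/\alpha^2\rceil\sum_{i\in\mathcal S}1/p_i$. By (2), its expected regret is at most

$$\lceil L/\alpha^2\rceil\Big(\sum_{i\in\mathcal S}x_i\Big)\Big(\sum_k\frac{\Delta_k}{x_k}\Big).\tag{21}$$

For $K=3$, the following routine reduces the last factor. It starts at $\vartheta$, with parameters $H\ge1$ and $0<\zeta\le\min\{u,H^{-7}/5\}$.

> **$\mathrm{Prep}(\zeta,H)$.** Run $\mathrm{Test}([3],\zeta)$ and label the arms so that $\hat\mu_1\ge\hat\mu_2\ge\hat\mu_3$.
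>
> - If $\hat\mu_1-\hat\mu_2\ge3\zeta$, report *separated*.
> - Otherwise, if $\hat\mu_2-\hat\mu_3\le2/H$, report *flat* and put $\mathcal S=[3]$.
> - Otherwise let $D$ be $x_1-x_2$ minus its initial value. Use $\eta=\zeta$ and $b=0$ until $x_3\ge H$, or $\theta_3\ge\vartheta_3+1$, or $|D|\ge1/H$. Report *suppressed* and put $\mathcal S=\{1,2\}$.

**Lemma B.3 (Preparation).** *Condition on a history in which the test in $\mathrm{Prep}$ is accurate. In the separated case, $\delta\ge\zeta$. In the flat case, all gaps are at most $3/H$. In the suppressed case, arms 1 and 2 are the best two and $\delta\le5\zeta$. The moving phase then has expected duration at most $CH^4/\zeta$, and its final state satisfies*

$$x_1,x_2\le C,\qquad M,Z\le CH,\qquad|D|\le C/H,\qquad\mathbb E[1/x_3]\le C/H.$$

*Proof.* The statements about gaps follow from accuracy and $5\zeta\le1/H$. In the suppressed case we also get $\min\{\mu_1,\mu_2\}-\mu_3\ge1/H$.

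Before stopping, $x_1x_2=1/x_3\le e^{s_1+1}$ and $|x_1-x_2|\le e^{s_1}+1$. One step changes each $x_i$ by a factor of at most $e^\zeta$. Hence, through the stopping time, $x_1,x_2,1/x_3\le C$ and $x_3\le CH$. It follows that $Z=x_3(x_1+x_2)+1/x_3\le CH$. Also $|\mathrm dD|\le C\zeta$, so $|D|\le C/H$.

Before stopping, $p_3=1/(Zx_3)\ge c/H^2$. Moreover $1-p_3\ge c$, because $p_1/p_3=x_3/x_1\ge c$. Therefore

$$\mathbb E_t\,\mathrm d\theta_3\le-\zeta p_3(1-p_3)/H\le-c\zeta/H^3.$$

The logit $\theta_3$ falls by at most $C+\log H\le CH$. This gives the bound on the duration.

For $i=1,2$, Taylor's formula and (2) give $\mathbb E_t\,\mathrm dx_i=-\zeta(\mu_i-\bar\mu)/Z+O(\zeta^2)$. Since $|\mu_1-\mu_2|\le5\zeta$, subtraction yields $|\mathbb E_t\,\mathrm dD|\le C\zeta^2$.

Let $F=D^2+(\theta_3-\vartheta_3)_+^2$, which starts at zero. The preceding estimates, the negative drift of $\theta_3$ and the inequality $(y+v)_+^2\le y_+^2+2y_+v+v^2$ give $\mathbb E_t\,\mathrm dF\le C\zeta^2$. Thus $\mathbb EF\le C\zeta H^4$ at the end.

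If the phase ends with $x_3<H$, then $F\ge H^{-2}$. This has probability at most $C\zeta H^6\le C/H$. Since $1/x_3\le C$ always, $\mathbb E[1/x_3]\le C/H$. $\square$

### B.4 Proof of the upper bound in Theorem 1

Algorithm 1 chooses its controls before each action, with $\eta\le u$ and $b\in\{0,-1\}$. It is therefore a scalar rule. After an inaccurate test we charge regret $T$, which contributes $O(1/T)$ in expectation. Each later stage is analyzed on histories in which all completed tests were accurate.

**Steps 0 and 1.** For $K\ge4$, (21) bounds the regret by $CL^3\varepsilon^{-2}\le C\varepsilon^{1-K}$.

For $K=3$, we have $\zeta=\sqrt\varepsilon$ and $H=L^3$. Preparation costs at most $C(L/\zeta^2+H^4/\zeta)\le C\varepsilon^{-2}$. In the flat case, the last factor of (21) is at most $C/H$. In the suppressed case it is at most $5\zeta Z+1/x_3$, whose expectation is at most $C/H$. In both cases $\sum_{i\in\mathcal S}x_i\le C$. So step 1 costs at most $CL^3\varepsilon^{-2}/H=C\varepsilon^{-2}$.

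For every $K$, these steps end with $x_j\le C$ and $M\le CL^3\le w$. Whenever step 1 is run, $\mathcal S$ contains the two best arms, so $|\hat\delta-\delta|\le2\xi$.

**Steps 2 and 3.** Step 2 costs at most $CL^2\varepsilon^{-1/2}$ by Lemma B.2; it is run only in the third case below, where $\hat\jmath=j$. Step 3 always starts with $M\le ew^2$ and uses $\gamma\ge\varepsilon/L$. Hence

$$M\le e/\varepsilon,\qquad L/\gamma+M^K\gamma^{2-K}\le L^2/\varepsilon+C\varepsilon^{-1/2}(L/\varepsilon)^{K-2}\le C\varepsilon^{1-K}.\tag{22}$$

It remains to bound the regret of step 3 in three cases.

*Case $\gamma=\varepsilon$.* Here $\delta\ge\varepsilon$, including after a separated outcome. Since $x_j\le C$, (15) and (22) give regret at most $C\varepsilon^{1-K}$.

*Case $\gamma=\xi$.* Here $\hat\delta\le3\xi$, so $\delta\le5\gamma$. Since $\xi T=\varepsilon^{1-K}$, (16) and (22) give the same bound.

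*Case $\xi<\gamma<\varepsilon$.* Here $\hat\delta=\gamma+2\xi$. Thus $\hat\jmath=j$ and $\gamma\le\delta\le5\gamma$, so both (15) and (16) apply. Use Lemma B.2 with $\alpha=\gamma/\varepsilon$. If the bet ends with $x_j\le\gamma/\varepsilon$, then (15) and (22) give regret at most $C\varepsilon^{1-K}$. Otherwise (16) and (22) give $C\varepsilon^{1-K}+C\gamma T$. The additional expected cost is at most

$$C\,\frac{\gamma T}L\Big(1+\log\frac\varepsilon\gamma\Big)\le C\,\frac{\varepsilon T}L=C\varepsilon^{1-K},$$

because $1+\log y\le y$.

Adding the stages gives $R_T\le C(T/L_T)^{1-1/K}$ on every instance. $\square$

## C UNIFORM LOGITS

We use Theorem 1 of Lattimore (2026b). It states that, from zero logits, with rewards in $[0,1]$, $T\ge K$, baseline zero and a constant step $0<\eta\le\delta^2/(120\max_i\Delta_i\,\log(TK))$, the regret is $O(K\log K\log T/\eta)$.

*Proof of Proposition 3.* Let $T$ be large. Inaccurate tests again contribute $O(1/T)$.

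Suppose that the logits are uniform and that a bound $\max_i\Delta_i\le\Lambda\le1$ is known. For $0<\gamma\le\Lambda$, run $\mathrm{Test}([K],\gamma)$ and let $\hat\delta$ be the empirical top gap. If $\hat\delta\ge3\gamma$, then $\delta\ge\gamma$; use the quoted theorem with step $\min\{u,\gamma^2/(120\Lambda\log(TK))\}$. Otherwise $\delta\le5\gamma$; use step $\upsilon\gamma$ and (16) with $M=1$. Including the test cost (21), the regret is at most

$$C\big(\Lambda L^2\gamma^{-2}+\gamma T+\gamma^{2-K}\big).\tag{23}$$

For $K\ge4$, take $\Lambda=1$ and $\gamma=T^{-1/(K-1)}$. Then (23) is $O(L^2T^{1-1/(K-1)})$.

For $K=3$, put $\zeta=T^{-1/6}$, $H=T^{1/60}$ and $\gamma=T^{-61/180}$. Note that $\gamma T=\gamma^{-2}/H=T^{119/180}$. Run $\mathrm{Prep}(\zeta,H)$, at cost $O(LT^{1/3})$, and continue according to its outcome.

- *Separated.* Use step $\upsilon\zeta$. By (15), the regret is $O(T^{1/3})$.
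- *Flat.* Apply (23) with $\Lambda=3/H$. The regret is $O(L^2T^{119/180})$.
- *Suppressed.* Use step $\upsilon\gamma$. The start was uniform, so $D=x_1-x_2$ and $x_j\le x_3^{-1/2}+|D|$. Lemma B.3 then gives $\mathbb Ex_j^3\le C/H$. Whichever of (15) and (16) applies, the expected regret is at most $C(L/\gamma+\gamma T+\gamma^{-2}/H+H^3/\gamma)=O(T^{119/180})$.

Since $119/180<2/3$ and $1-1/(K-1)<1-1/K$, the proposition follows. $\square$
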